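# Beyond the Marginalized RLWE/MLWE Channel: An Asymptotic Capacity Bound That Is Tight for Growing Error Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maringer, Puchinger and Wachter-Zeh modelled RLWE/MLWE-based encryption as an additive noise channel. They bounded its capacity from below by discarding the dependence between the noise coefficients. We study the same channel as the ring degree $n$ tends to infinity, with fixed module rank and an odd modulus proportional to the standard deviation of the noise. The second ciphertext component is compressed to a fixed number of bits per coefficient. The first has bounded compression error, which must be negligible for rank one. In this regime we prove a single-letter lower bound that exceeds the earlier one by a positive multiple of $n$, for every alphabet size and every centered binomial error distribution. We also prove a converse: if the width of the error distribution tends to infinity, however slowly, the new bound equals the capacity up to $o(n)$.

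**Index Terms:** Ring/Module LWE, RLWE/MLWE channel, channel capacity, Fisher information, message passing

## I. Introduction

Much of post-quantum public key encryption rests on the *Ring* and *Module Learning with Errors* (RLWE, MLWE) problems. In schemes such as NewHope and Kyber, the recipient recovers the encoded message only up to a small noise polynomial. The amount of plaintext that a ciphertext can carry is therefore a question of channel coding.

Maringer, Puchinger and Wachter-Zeh [1] formalized this as the *RLWE/MLWE channel*. Their main theorem [1, Theorem 4] bounds its capacity $C_n$ per block of $n$ coefficients:

$$C_n\ \ge\ C_n^{\rm marg}:=n\max_{P_X}I(X_1;Y_1)\ \ge\ n\Big(H\Big(\frac1Q\sum_{j=0}^{Q-1}\psi_j\Big)-H(\psi)\Big).\tag{1}$$

Here $\psi$ is the law of one noise coefficient, and the $\psi_j$ are its shifts by the $Q$ input symbols. This bound uses only marginals, and no converse accompanies it.

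The bound (1) is applied in [2] to shorten ciphertexts. In [3] rates are computed under an independent Gaussian approximation of the noise, and in [4] the scheme is modified in order to avoid that approximation. The effect of dependence on failure rates is studied in [5], [6]. In [7] an RLWE scheme is treated as a fading channel in the canonical embedding, with side information at the decoder. We know of no earlier improvement of (1) for the channel of [1], and of no matching upper bound.

In this work we give a single-letter quantity $C^\star$ such that, in the asymptotic regime of Definition 1,

$$\liminf_{n\to\infty}\frac{C_n}{n}\ \ge\ C^\star\ >\ \lim_{n\to\infty}\frac{C_n^{\rm marg}}{n}.$$

This holds for every alphabet size and every parameter $k$ of the error distribution. If in addition $k\to\infty$, then $C_n/n\to C^\star$. The results are asymptotic, and we make no numerical claim for a particular $n$.

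Several of our tools are known. Formulas of the same type as $C^\star$ were postulated for orthogonally invariant models by Reeves [8], and one was proved for linear models at high temperature in [9]. Our noise estimator is a form of orthogonal or vector approximate message passing [10], [11]. Its analysis follows the universality method of [12]; see also [13], [14]. Integrating the performance of an estimator to obtain a mutual information goes back to [15], and is done for orthogonal message passing in [16].

That argument is tight when a certain fixed point is unique. Our main technical contributions are to prove this uniqueness throughout the regime considered, and to extend the analysis of the estimator to products of polynomials with discrete coefficients.

Section II fixes notation, and Section III describes the channel and its noise. Section IV proves the uniqueness of the fixed point. Section V contains the lower bound and the converse, and Section VI concludes. The estimator is analyzed in the Appendix.

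## II. Preliminaries

### A. Notation

Information is measured in nats, and $h$ denotes differential entropy. We write $\mathbb T=\mathbb R/\beta\mathbb Z$ for the circle of length $\beta$. A sum with a $\mathbb T$-valued term is taken in $\mathbb T$. A random variable $V$ is *symmetric* if $-V$ has the same law.

The symbol $G_b$ denotes an independent centered Gaussian with covariance $bI$, in the dimension required by the context. The centered binomial distribution $\chi_k$ is the law of $\mathrm{Bin}(2k,1/2)-k$ and has variance $k/2$.

### B. Fisher Information

Let $Y$ have a positive density $p$ on $\mathbb R^d$, or on $\mathbb T$ with $d=1$. Put $\rho=-\nabla\ln p$ and $\mathsf H=\nabla\rho$, and define

$$J(Y)=\tfrac1d\,\mathbb E|\rho|^2=\tfrac1d\,\mathbb E\operatorname{tr}\mathsf H,\qquad K(Y)=\tfrac1d\,\mathbb E\operatorname{tr}\mathsf H^2 .$$

For $Y+G_b$, the derivatives with respect to $b>0$ satisfy the standard identities

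$$h'=\tfrac d2J,\qquad J'=-K,\qquad J''=\tfrac1d\,\mathbb E\big[|\nabla\mathsf H|^2+2\operatorname{tr}\mathsf H^3\big].\tag{2}$$

The first is de Bruijn's identity. The others follow from $\frac{d}{db}\mathbb Ef=\mathbb E\,\mathcal Df$ and $\mathcal D\mathsf H=-\mathsf H^2$, where $\mathcal D=\partial_b-\frac12\Delta+\rho\cdot\nabla$. After Gaussian smoothing, the derivatives of $\ln p$ are, up to constants, conditional cumulants of $G_b$. They have all moments, which justifies the integrations by parts below.

### C. The Fourier Transform

Let $n$ be a power of two. Identify $\mathbb R[x]/(x^n+1)$ with $\mathbb R^n$, and $\mathbb C$ with $\mathbb R^2$. The map $A\mapsto\hat A=OA$ given by

$$\hat A_j=\sqrt{2/n}\;A\big(e^{\pi\mathrm i(2j-1)/n}\big),\qquad j=1,\dots,n/2,$$

is an isometry $\mathbb R^n\to(\mathbb R^2)^{n/2}$. Its entries $O_{ji}\in\mathbb R^2$ have length $\sqrt{2/n}$, and $\widehat{AB}_j=\sqrt{n/2}\,\hat A_j\hat B_j$.

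## III. The RLWE/MLWE Channel for Large Blocklengths

### A. Channel Model

The input alphabet is $\mathcal X=\{\lfloor jq/Q\rfloor:0\le j<Q\}\subseteq\mathbb Z_q$. To an input in $\mathcal X^n$ the channel adds, modulo $q$, the polynomial

$$N=\boldsymbol e^T\boldsymbol s'-\boldsymbol s^T(\boldsymbol e'+\boldsymbol c_u)+e''+c_v\ \in\ \mathbb Z[x]/(x^n+1).$$

Bold symbols are vectors of $l$ polynomials, and $l=1$ is the RLWE case. The coefficients of $\boldsymbol e,\boldsymbol s,\boldsymbol e',\boldsymbol s',e''$ have law $\chi_k$.

The terms $\boldsymbol c_u$ and $c_v$ are the compression errors of the two ciphertext components. Their coefficients are distributed as

$$\big\lceil q2^{-d}\lceil 2^dz/q\rfloor\big\rfloor-z,\qquad z\text{ uniform on }\{0,\dots,q-1\},\tag{3}$$

with $d=d_u$ and $d=d_v$, respectively. Here $\lceil\cdot\rfloor$ rounds to the nearest integer, with ties rounded up. If the first component is not compressed, then $\boldsymbol c_u=0$.

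Following [1], all these coefficients are independent of each other and of the input. We take this as the definition of the channel. The coefficients of $N$ itself are dependent.

Let $\nu$ be the second moment of a coefficient of $\boldsymbol c_u$. Then $\sigma^2=nl\frac k2(k+\nu)$ is the variance that the products contribute to a coefficient of $N$.

**Definition 1.** A sequence of parameter sets with $n\to\infty$ is *admissible* if:

1. $l\ge1$ and $d_v\ge1$ are fixed, and each of $k\ge1$ and $Q\in\{2,\dots,q\}$ is fixed or tends to infinity;
2. $q$ is odd and $q/\sigma\to\beta\in(0,\infty)$;
3. $\boldsymbol c_u=0$ or $q2^{-d_u}$ is bounded;
4. $\nu/k$ has a limit $\gamma$, and $\gamma=0$ if $l=1$.

The last condition matches NewHope, which has $\boldsymbol c_u=0$, and Kyber, which has $l\ge2$.

We map $\mathbb Z_q$ into $\mathbb T$ by multiplying with $\beta/q$. The alphabet then approaches a subgroup $\mathbb X\subseteq\mathbb T$. It has order $Q$ if $Q$ is fixed, and equals $\mathbb T$ if $Q\to\infty$. Put $M=2^{d_v}$. Unless stated otherwise, $X$ is uniform on $\mathbb X$, and $Z$ is independent of $X$ and uniform on $[-\frac{\beta}{2M},\frac{\beta}{2M}]\subset\mathbb T$.

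### B. Analysis of the Noise

Define weights with sum one by $\omega_\mu=\frac1{2l(1+\gamma)}$ for $\mu\le l$ and $\omega_\mu=\frac{1+2\gamma}{2l(1+\gamma)}$ for $l<\mu\le2l$.

**Definition 2.** A *product noise* is a random element

$$W=\sum_{\mu=1}^{2l}\sqrt{\omega_\mu/n}\;A_\mu B_\mu$$

of $\mathbb R[x]/(x^n+1)$, where the coefficients of all $A_\mu,B_\mu$ are independent and symmetric, have variance one, and have each moment bounded uniformly in $n$. If they are Gaussian, we write $W^G$.

**Lemma 1.** *For an admissible sequence there is a product noise $W$ with*

$$\max_i\,\mathbb E\big|\tfrac\beta q(N-c_v)_i-W_i\big|^2\to0 .$$

*Moreover, if $U$ is independent and uniform on $[-\frac12,\frac12)$, then $\frac\beta q((c_v)_i+U)$ has density at most $M/\beta$ and converges to $Z$ in total variation.*

*Proof:* Since $q$ is odd, the inner rounding in (3) has no ties. The outer one has a tie only when the inner one equals $2^{d-1}$. Subtracting $\frac12$ on this event makes (3) an odd function of $z\in\mathbb Z_q$. For $d=d_u$ the event has probability $O(1/q)$.

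Let $\tilde{\boldsymbol c}_u$ be the resulting symmetric vector. Replacing $\boldsymbol c_u$ by $\tilde{\boldsymbol c}_u$ and dropping $e''$ changes $N_i$ by a term with second moment $o(\sigma^2)$. Now take for $(A_\mu,B_\mu)$ the components of $(\boldsymbol e,\boldsymbol s')$ and of $(-\boldsymbol s,\boldsymbol e'+\tilde{\boldsymbol c}_u)$, normalized to variance one.

For $d=d_v$, each value of (3) arises from at most $M$ values of $z$, and has magnitude at most $\frac q{2M}+\frac12$. This gives the density bound and a total variation distance of at most $2M/q$. ∎

Condition on the $B_\mu$ in $\hat W^G_j=\sum_\mu\sqrt{\omega_\mu/2}\,\hat A_{\mu,j}\hat B_{\mu,j}$. It follows that the $\hat W_j^G$ are independent copies of

$$S=\sqrt\lambda\,G_1\in\mathbb R^2,\qquad\lambda=\sum_\mu\omega_\mu E_\mu,\tag{4}$$

where the $E_\mu$ are independent standard exponential variables. Thus $W^G$ has nearly Gaussian coefficients but non-Gaussian Fourier coefficients. This is the structure that (1) ignores.

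Put $m=2l$ if $\gamma=0$, and $m=l$ otherwise. Then $m\ge2$, $\mathbb E\lambda=1$ and $\operatorname{Var}\lambda\le1/m$. For $a>0$ define

$$S_a=S+G_a,\qquad\phi(a)=\frac1{J(S_a)}-a .$$

## IV. A Fixed-Point Equation for the Residual Noise

The estimator of Section V alternates between Fourier coefficients and ordinary coefficients. The Fourier step turns a residual variance $a$ into $\phi(a)$. We bound the slopes of both steps and deduce that their composition has only one fixed point.

### A. The Fourier Step

**Lemma 2.** *For $a>0$, the density of $S_a$ satisfies $0\preceq\mathsf H\preceq I/a$. Furthermore, $J(S_a)\le\frac{2m}{2m-1}$ and $K(S_a)\le5$.*

*Proof:* Differentiating the Gaussian mixture gives

$$\mathsf H(y)=\mathbb E\big[\tfrac1{\lambda+a}\,\big|\,S_a=y\big]I-\operatorname{Var}\big(\tfrac1{\lambda+a}\,\big|\,S_a=y\big)\,yy^T\preceq I/a .\tag{5}$$

Let $S',S''$ be independent with characteristic function $(1+|\zeta|^2/2m)^{-m}$. Then $S$ has the law of $\sqrt\theta S'+\sqrt{1-\theta}S''$ for some $\theta\in(0,1]$. The law of $\sqrt{2m}\,S'$ is a two-dimensional marginal of the density proportional to $e^{-|y|}$ on $\mathbb R^{2m-1}$. By Prékopa's theorem, $S'$ and $S_a$ are log-concave, so $\mathsf H\succeq0$.

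The density of $\sqrt{2m}\,S'$ at radius $x$ is proportional to $x^{m-1}\mathsf K_{m-1}(x)$, where $\mathsf K$ is the modified Bessel function. Its radial score $R=\mathsf K_{m-2}/\mathsf K_{m-1}$ lies in $(0,1)$ and is increasing by log-concavity. The Bessel recurrences and integration by parts give

$$R'=R^2+(2m-3)R/x-1,\qquad\mathbb E[f'+f/x]=\mathbb E[fR].$$

Since $R=O(x\ln(1/x))$ at zero, no boundary terms occur for the functions $f$ used here.

The choices $f=x$ and $f=xR^2$ yield $\mathbb E[xR]=2$ and $(4m-4)\mathbb ER^2+\mathbb E[xR^3]=4$. As $xR$ and $R^2$ both increase, $\mathbb E[xR^3]\ge2\,\mathbb ER^2$. Hence

$$J(S')=m\,\mathbb ER^2\le\frac{2m}{2m-1}.$$

For $m\ge3$, the identity in (5), applied to $S'$ with $a=0$, gives $K(S')\le\frac{m^2}{(m-1)(m-2)}\le\frac92$.

For $m=2$, the choices $f=R^2/x$ and $f=R^3$ give $\mathbb E[2RR'/x]=\mathbb E[R^3/x]=\frac34\mathbb ER^2-\frac12\mathbb ER^4$. Also $R/x-R'=1-R^2$. Therefore

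$$K(S')=8\,\mathbb E[R'^2+R^2/x^2]=8-10\,\mathbb ER^2+4\,\mathbb ER^4\le8-3J(S')\le5,$$

where the last step is the Cramér–Rao bound $J(S')\ge1$.

Finally, a shift of $S_a$ by $y$ is produced by shifting $S'$ by $\sqrt\theta\,y$ and $S''$ by $\sqrt{1-\theta}\,y$. Differentiating once and twice in $y$, and dropping a conditional covariance, gives (cf. [17])

$$\rho_{S_a}=\mathbb E[\sqrt\theta\rho_{S'}+\sqrt{1-\theta}\rho_{S''}\mid S_a],\qquad0\preceq\mathsf H_{S_a}\preceq\mathbb E[\theta\mathsf H_{S'}+(1-\theta)\mathsf H_{S''}\mid S_a].$$

Jensen's inequality yields $J(S_a)\le J(S')$ and $K(S_a)\le K(S')$. ∎

Toscani [18] proved that $1/J$ is concave along the heat flow for log-concave densities. The next proof strengthens this to log-convexity of $1-\phi$.

**Lemma 3.** *The function $\phi$ increases strictly from $\underline b:=\phi(0+)\ge1-\frac1{2m}\ge\frac34$ to $\phi(\infty)=1$. For all $a>0$,*

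$$\phi'(a)\le5\underline b^2-1,\qquad a\phi'(a)\le0.41(1-\underline b)\,\phi(a),\qquad a^2\phi'(a)\le1.\tag{6}$$

*Proof:* Since $S_a$ is not Gaussian, both $\phi'=K/J^2-1$ and $\delta:=1-\phi$ are positive. The bound on $\underline b$ follows from Lemma 2. With $v=1+a$, (5) gives

$$J\le\mathbb E\frac1{\lambda+a}=\frac1v+\frac1{v^2}\,\mathbb E\frac{(\lambda-1)^2}{\lambda+a}\le\frac1v\Big(1+\frac1{2av}\Big).$$

Hence $\delta(a)\le1/(2a)$.

Consider the vector field $F=-(\Delta-\rho\cdot\nabla)\rho$ and the inner product $\langle f,g\rangle=\frac12\mathbb E[f\cdot g]$. Bochner's identity and integration by parts give

$$\langle F,F\rangle=\tfrac12\mathbb E\big[|\nabla\mathsf H|^2+\operatorname{tr}\mathsf H^3\big],\qquad\langle F,\rho\rangle=K,\qquad\langle F,y\rangle=J.$$

The fields $\rho$ and $y-\rho/J$ are orthogonal, with squared norms $J$ and $\delta$. By Bessel's inequality, $\langle F,F\rangle\ge K^2/J+J^2\phi'^2/\delta$. Since $\mathsf H\succeq0$, Cauchy–Schwarz also gives $\frac12\mathbb E\operatorname{tr}\mathsf H^3\ge K^2/J$. By (2),

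$$\delta''=\frac{J''}{J^2}-\frac{2K^2}{J^3}\ge\frac{\delta'^2}{\delta}.$$

So $\delta$ is log-convex. In particular $\phi'$ decreases, and $K\le5$ gives the first bound in (6).

For $0\le a'<a$, log-convexity implies

$$(a-a')\phi'(a)\le\delta(a)\ln\frac{\delta(a')}{\delta(a)}\le\frac{\delta(a')}e .$$

The choice $a'=a/2$ gives the third bound. For the second, take $a'=0$ and put $\delta_0=1-\underline b$ and $\vartheta=0.41\,\delta_0\le0.1025$. Then

$$a\phi'+\vartheta\delta\le\delta\ln(\delta_0e^\vartheta/\delta)\le\delta_0e^{\vartheta-1}\le\vartheta,$$

because $e^{-0.8975}<0.41$. Thus $a\phi'\le\vartheta\phi$. ∎

### B. The Coefficient Step

In the rest of this section, $X$ and $Z$ may be any independent symmetric variables on $\mathbb T$ with $Z$ not uniform. Fix $t\in(0,1)$. Let $D$ be an independent Bernoulli($t$) variable, indicating that $X$ has been disclosed to the receiver. Put

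$$V=Z+(1-D)X,\qquad J_t(b)=(1-t)J(X+Z+G_b)+tJ(Z+G_b),\qquad\phi_t(b)=\frac1{J_t(b)}-b .$$

Given $D$, the score of $V+G_b$ is $\mathbb E[G_b/b\mid V+G_b,D]$. Hence $0<J_t(b)<1/b$, and $\phi_t$ is positive.

**Lemma 4.** *We have $\eta:=\phi_t'(b)\ge0$. If $\eta>0$ and $L=\ln(1+\eta)$, then*

$$\frac{\eta\,b}{\phi_t(b)}\le3+L+\frac2L .$$

*Proof:* Write $J=J_t(b)$ and $K=-J_t'(b)$, and let all expectations include $D$. Then $\eta=K/J^2-1\ge0$ by Cauchy–Schwarz.

The function $J_t$ is log-convex. On the real line this is a theorem of Ledoux, Nair and Wang [19]. On $\mathbb T$ we verify it with an identity of Cheng and Geng [20]. Put $F=-\mathsf H'+2\rho\mathsf H-\rho^3/3$. Applying $\mathbb Ef'=\mathbb E[\rho f]$ to $f=\rho^3,\ \rho\mathsf H,\ \rho^5,\ \rho^3\mathsf H,\ \rho\mathsf H^2$ gives

$$\mathbb E[F\rho]=K,\qquad J_t''=\mathbb EF^2+\tfrac1{45}\mathbb E\rho^6 .$$

Hence $K^2\le J\,J_t''$, as required.

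At $b'=J/K$, log-convexity gives $K/J\ge J_t(b')\ge Je^{bK/J-1}$. This is equivalent to $(1+\eta)bJ\le1+L$, that is, to $\phi_t(b)/b\ge(\eta-L)/(1+L)$. Since $\eta-L\ge L^2/2$,

$$\frac{\eta b}{\phi_t(b)}\le(1+L)\Big(1+\frac L{\eta-L}\Big)\le(1+L)\Big(1+\frac2L\Big).\qquad∎$$

### C. Uniqueness and a Variational Formula

**Proposition 1.** *The equation $b=\phi(\phi_t(b))$ has exactly one solution $b(t)$, and $\underline b<b(t)<1$. The iteration $b_0=1$, $b_{\tau+1}=\phi(\phi_t(b_\tau))$ converges to it.*

*Proof:* The map $\phi\circ\phi_t$ is smooth and nondecreasing, with values in $(\underline b,1)$. It therefore suffices to show that its slope is less than one at every fixed point.

Let $b=\phi(a)$ and $a=\phi_t(b)$. Put $\epsilon=\phi'(a)$ and $\eta=\phi_t'(b)$, and suppose that $\epsilon\eta\ge1$. Lemma 4 and (6) give

$$\Lambda:=3+L+\frac2L\ \ge\ \frac{\eta b}a\ \ge\ \frac b{a\epsilon}\ \ge\ \frac1{0.41(1-\underline b)}\ >\ 9.7.\tag{7}$$

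We distinguish three cases.

* If $L\le1$, we use $L\ge\ln(1+1/\epsilon)\ge2/(2\epsilon+1)$. By (6), $\Lambda\le5+2\epsilon\le3+10\underline b^2$. The function $(1-x)(3+10x^2)$ decreases on $[\frac34,1]$. Hence $0.41(1-\underline b)\Lambda\le0.41\cdot\frac{69}{32}<1$, contradicting (7).
* If $1\le L\le5$, then $\Lambda\le8.4$, contradicting (7).
* If $L\ge5$, we use $a^2\le1/\epsilon\le\eta$. Then (7) gives $3+L+2/L\ge\frac34\sqrt{e^L-1}$. At $L=5$ the left side is $8.4$ and the right side exceeds $9$, and the right side grows faster. This is again a contradiction. ∎

For a variable $V$ on $\mathbb T$, define the *corrected entropy*

$$\mathcal H(V)=\min_{3/4\le b\le1}\big[h(V+G_b)+\Omega(b)\big],\qquad\Omega(b)=\tfrac12\sup_{a>0}\big[h(S_a)-\ln\big(2\pi e(a+b)\big)\big].\tag{8}$$

This involves only entropies of explicit one- and two-dimensional laws. Since $\ln(2\pi ea)\le h(S_a)\le\ln(2\pi e(1+a))$, the convex function $\Omega$ is finite and nonnegative on $(0,\infty)$, and $\Omega(1)=0$. We also put

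$$\mathcal I(b)=I(X;X+Z+G_b)=h(X+Z+G_b)-h(Z+G_b).$$

**Lemma 5.** $\displaystyle\mathcal H(X+Z)-\mathcal H(Z)=\int_0^1\mathcal I(b(t))\,dt.$

*Proof:* By (2), the bracket defining $\Omega$ has $a$-derivative $\frac1{a+\phi(a)}-\frac1{a+b}$. For $\underline b<b<1$, the supremum is therefore attained at $\alpha(b)=\phi^{-1}(b)$. For $b\le\underline b$, it is approached at $\alpha(b)=0$, and

$$\Omega(b)=\tfrac12\big[h(S)-\ln(2\pi eb)\big]\qquad(b\le\underline b).\tag{9}$$

In both cases $\Omega'(b)=-\frac1{2(b+\alpha(b))}$. Now let

$$\Psi_t(b)=(1-t)h(X+Z+G_b)+t\,h(Z+G_b)+\Omega(b).$$

Then $2\Psi_t'(b)=\frac1{b+\phi_t(b)}-\frac1{b+\alpha(b)}$, which has the sign of $b-\phi(\phi_t(b))$. By Proposition 1, $\Psi_t$ is minimized at $b(t)$.

The function $t\mapsto\min_b\Psi_t(b)$ is concave and Lipschitz on $[0,1]$, with derivative $-\mathcal I(b(t))$ almost everywhere. Integrating proves the claim. ∎

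## V. Information-Theoretic Analysis of the Channel with Memory

### A. Estimating the Product Noise

In this subsection $X,Z,D$ remain as general as in Section IV-B. Let $\xi_i=(X_i,Z_i,D_i)$ be independent copies of $\xi=(X,Z,D)$, and write $-\xi=(-X,-Z,D)$. Let $W$ be a product noise independent of the $\xi_i$.

**Lemma 6.** *Let $g_\tau(r,\xi)$ be continuous, uniformly Lipschitz in $r\in\mathbb R$, and odd in $(r,\xi)$. Let $f_\tau:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ be Lipschitz with $f_\tau(\Gamma u,\Gamma y)=\Gamma f_\tau(u,y)$ for all $\Gamma\in\mathrm O(2)$. Let $a_\tau,b_\tau>0$ satisfy $b_0=1$ and*

$$\mathbb E[G_{b_\tau}\,g_\tau(G_{b_\tau},\xi)]=0,\qquad\mathbb E\,g_\tau(G_{b_\tau},\xi)^2=a_\tau,$$

$$\mathbb E[G_{a_\tau}\cdot f_\tau(G_{a_\tau},S)]=0,\qquad\tfrac12\mathbb E|f_\tau(G_{a_\tau},S)|^2=b_{\tau+1}.$$

*Assume that, under these laws, neither function is almost surely a function of its second argument alone. Define*

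$$r^0=W,\qquad u_i^\tau=g_\tau(r_i^\tau,\xi_i),\qquad\hat r_j^{\tau+1}=f_\tau(\hat u_j^\tau,\hat W_j).\tag{10}$$

*Then, for fixed $\tau$ and a uniformly random index $i$, the pair $(r_i^\tau,\xi_i)$ converges in law to $(G_{b_\tau},\xi)$.*

The proof is given in the Appendix.

**Proposition 2.** *Let $\tilde Y\in\mathbb T^n$ be a random vector whose expected squared distance from $X^n+Z^n+W$ is $o(n)$. Then*

$$\liminf_{n\to\infty}\tfrac1nI(X^n;\tilde Y)\ge\mathcal H(X+Z)-\mathcal H(Z).$$

*Proof:* Order the indices by independent uniform marks in $[0,1]$ and apply the chain rule in that order. Conditioning on the mark $t$ of index $i$ gives

$$I(X^n;\tilde Y)=\int_0^1\sum_iI\big(X_i;\tilde Y,D^n,(D_jX_j)_j\,\big|\,D_i=0\big)\,dt,\tag{11}$$

where the $D_j$ are Bernoulli($t$) and independent of everything else.

Fix $t\in(0,1)$. Take $b_\tau$ from Proposition 1 and put $a_\tau=\phi_t(b_\tau)$. Let $\rho_\tau(\cdot\mid D)$ be the score of $V+G_{b_\tau}$ given $D$. From $D^n$ and an observation $y\in\mathbb T^n$, compute real vectors by $w^0=0$ and

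$$z_i^\tau=w_i^\tau+\frac{\rho_\tau(y_i-w_i^\tau\mid D_i)}{J_t(b_\tau)},\qquad\hat w_j^{\tau+1}=\hat z_j^\tau-\frac{\rho_{S_{a_\tau}}(\hat z_j^\tau)}{J(S_{a_\tau})}.$$

First take $y_i=V_i+W_i$. The errors $r^\tau=W-w^\tau$ and $u^\tau=z^\tau-W$ obey (10) with

$$g_\tau(r,\xi)=\frac{\rho_\tau(V+r\mid D)}{J_t(b_\tau)}-r,\qquad f_\tau(u,y)=\frac{\rho_{S_{a_\tau}}(y+u)}{J(S_{a_\tau})}-u .$$

These functions have the required symmetries. They are Lipschitz by compactness of $\mathbb T$ and by Lemma 2. They depend on their first arguments, because $\rho_\tau$ is bounded and $S_a$ is not Gaussian. Gaussian integration by parts gives the two orthogonality conditions and the second moments $\phi_t(b_\tau)$ and $\phi(a_\tau)$. So Lemma 6 applies.

The map $y\mapsto w^\tau$ is Lipschitz with a constant independent of $n$. Let $\tilde w^\tau$ be computed from $y_i=\tilde Y_i-D_iX_i$ instead. Then $\mathbb E\|\tilde w^\tau-w^\tau\|^2=o(n)$. Hence, for uniformly random $i$ and conditioned on $D_i=0$,

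$$(X_i,\ \tilde Y_i-\tilde w_i^\tau)\ \longrightarrow\ (X,\ X+Z+G_{b_\tau})\quad\text{in law}.$$

Mutual information is convex in the channel and lower semicontinuous under weak convergence. Together with data processing, this shows that the integrand of (11), divided by $n$, has lower limit at least $\mathcal I(b_\tau)$. Let $\tau\to\infty$, and apply Fatou's lemma and Lemma 5. ∎

### B. An Improved Lower Bound on the Capacity

We return to the variables $X,Z$ of Section III-A. To compare channels we need a coupling bound for entropies, in the spirit of [21].

**Lemma 7.** *Let $Y,Y'\in\mathbb T^n$. Suppose that, given a random element $\Theta$, each of them has independent coordinates with densities at most $M/\beta$. Let $p_i(\Theta)$ be the total variation distance between the conditional laws of $Y_i$ and $Y_i'$. If $\mathbb Ep_i\le p\le\frac12$ for all $i$, then*

$$|h(Y)-h(Y')|\le np\ln(eM/p^2).$$

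*Proof:* Given $\Theta$, couple the coordinates maximally and independently. Let $\mathcal E$ be the set of disagreements. Then

$$h(Y)\le H(\mathcal E)+h(Y_{\mathcal E^c}\mid\mathcal E)+\mathbb E|\mathcal E|\ln\beta .$$

Given $\Theta$ and $i\in\mathcal E$, the density of $Y_i'$ is at most $M/(\beta p_i)$. Hence

$$h(Y')\ge h(Y_{\mathcal E^c}\mid\mathcal E)+\sum_i\mathbb E[p_i\ln(\beta p_i/M)].$$

Subtract, and use $H(\mathcal E)\le\sum_i\mathbb Ep_i\ln(e/\mathbb Ep_i)$ and Jensen's inequality. Since $x\ln(eM/x^2)$ increases on $(0,\frac12]$, this bounds $h(Y)-h(Y')$. The other direction is symmetric. ∎

We apply Lemma 7 as follows. Adding independent uniform dithers on $[-\frac12,\frac12)$ to the channel outputs does not change mutual information. Rescale by $\beta/q$, and let $\Theta$ contain everything except $c_v$, the dithers and $Z^n$. A shift by $x$ moves the law of $Z$ by at most $M|x|/\beta$ in total variation.

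Suppose now that $W'$ is coupled to the noise $W$ of Lemma 1 so that

$$\limsup_{n\to\infty}\,\max_i\tfrac M\beta\,\mathbb E|W_i-W_i'|<p\le\tfrac12 .$$

Rounding inputs from $\frac\beta q\mathcal X$ to $\mathbb X$, or back, moves each coordinate by $o(1)$. Apply Lemmas 1 and 7 to the output entropy and to the noise entropy. For large $n$ we obtain

$$\big|C_n-\big(h(X^n+Z^n+W')-h(Z^n+W')\big)\big|\le2np\ln(eM/p^2).\tag{12}$$

Here $X^n$ is uniform on $\mathbb X^n$. This input is optimal for the additive noise $Z^n+W'$: adding an independent uniform element of the group $\mathbb X^n$ makes any input uniform and cannot decrease the output entropy. The same argument applies to a single coordinate.

**Theorem 1.** *Let $C^\star=\mathcal H(X+Z)-\mathcal H(Z)$, with $\mathcal H$ given by (8). For every admissible sequence,*

$$\liminf_{n\to\infty}\frac{C_n}n\ \ge\ C^\star\ >\ \mathcal I(1)=\lim_{n\to\infty}\frac{C_n^{\rm marg}}n .$$

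*Furthermore, $C^\star\le\mathcal I(1-\frac1{2m})$.*

*Proof:* Draw $X^n$ uniformly from $\mathbb X^n$, and send the symbols whose rescaled values are nearest to the $X_i$. By Lemma 1, the rescaled output can be coupled so that Proposition 2 applies. This gives the first inequality.

A single coefficient $W_1$ is a sum of $2ln$ independent terms satisfying Lyapunov's condition. It can therefore be coupled to $G_1$ with $\mathbb E|W_1-G_1|\to0$. The single-coordinate version of (12) gives $C_n^{\rm marg}/n\to\mathcal I(1)$.

Proposition 1 shows that $1-\frac1{2m}<b(t)<1$. By Lemma 5, it remains to show that $\mathcal I$ decreases strictly. We have

$$2\mathcal I'(b)=J(X+Z+G_b)-J(Z+G_b)\le0,$$

since the first score is a conditional expectation of the second. Equality would make the score of $Z+G_b$, and hence its density, invariant under $\mathbb X$. Its first Fourier coefficient would then vanish. But that coefficient is a positive multiple of $\sin(\pi/M)\ne0$. ∎

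**Remark 1.** Evaluating both minima in $C^\star$ at $b=1$ gives $\mathcal I(1)$, the limit of the bound of [1]. In Lemma 5, $b(t)$ is the variance of the product noise left by the estimator once a fraction $t$ of the symbols has been decoded.

### C. A Converse

For Gaussian factors, Proposition 2 bounds the relevant entropies from both sides.

**Lemma 8.** *Let $V^n$ consist of independent copies of a symmetric variable $V$ on $\mathbb T$, independent of $W^G$. Then $\frac1nh(V^n+W^G)\to\mathcal H(V)$.*

*Proof:* If $V$ is uniform, both sides equal $\ln\beta$. Otherwise apply Proposition 2 with a uniform input on $\mathbb T$ and noise $V$. This gives

$$\liminf_{n\to\infty}\big(\ln\beta-\tfrac1nh(V^n+W^G)\big)\ge\ln\beta-\mathcal H(V),$$

which is the upper bound.

For the lower bound, pass to the circle of length $L\beta$, where $L$ is a positive integer. We mark quantities on this circle by a subscript $L$. Let $\tilde V$ be a uniformly chosen one of the $L$ lifts of $V$. Then

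$$h_L(\tilde V^n+W^G)=h(V^n+W^G)+n\ln L,\qquad\mathcal H_L(\tilde V)=\mathcal H(V)+\ln L .$$

Proposition 2, with input $\tilde V$ and $Z=0$, gives

$$\liminf_{n\to\infty}\tfrac1n\big(h(V^n+W^G)-h_L(W^G)\big)\ge\mathcal H(V)-\mathcal H_L(0).$$

Reduction modulo $L\beta$ does not increase entropy. Taking $b=\frac34$ in (8) and (9) therefore shows that $\mathcal H_L(0)\le\frac12h(S)$. On the other hand, $h(W^G)=\frac n2h(S)$ on $\mathbb R^n$ by (4), so

$$h_L(W^G)\ge\tfrac n2h(S)-\sum_iH\big(\lceil W_i^G/(L\beta)\rfloor\big).$$

Each integer variable in this sum has second moment at most $4/(L\beta)^2$. Its entropy thus tends to zero as $L\to\infty$, uniformly in $n$. Letting $L\to\infty$ completes the proof. ∎

**Theorem 2.** *For every admissible sequence with $k\to\infty$,*

$$\lim_{n\to\infty}\frac{C_n}n=C^\star .$$

*If instead $k$ is fixed and $p:=\frac{2^{d_v}}\beta\sqrt{6/k+2\gamma}\le\frac12$, then*

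$$\limsup_{n\to\infty}\frac{C_n}n\le C^\star+2p\ln\frac{e\,2^{d_v}}{p^2}.\tag{13}$$

*Proof:* Tusnády's lemma [22] couples $x\sim\chi_k$ to a standard Gaussian $G$ so that $|x-\sqrt{k/2}\,G|\le1+G^2/8$. Since $\mathbb E(1+G^2/8)^2<1.3$, the correlation of $x$ and $G$ is at least $1-1.3/k$. Adding an independent coefficient of $\tilde{\boldsymbol c}_u$ to $x$ lowers the correlation by at most $\gamma+o(1)$.

Couple all coefficients of the $A_\mu,B_\mu$ to Gaussians in this way, independently. Then $\mathbb E[W_iW_i^G]$ is a weighted mean of products of two such correlations. Hence

$$\mathbb E(W_i-W_i^G)^2\le5.2/k+2\gamma+o(1).$$

For fixed $k$, inequality (12) with $W'=W^G$ and Lemma 8 give (13). If $k\to\infty$, then $\gamma=0$ because $\nu$ is bounded. In that case (12) holds for every small $p>0$, and Lemma 8 gives the limit. ∎

**Remark 2.** For fixed $k$ the limit $C^\star$ does not hold in general. Take $Q=q$ and $\boldsymbol c_u=0$. Counting the possible values of the polynomials that make up $N$ gives

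$$\liminf_{n\to\infty}C_n/n\ge d_v\ln2-(4l+1)\ln(2k+1).$$

In contrast, $C^\star\le\mathcal I(3/4)\le\ln\beta-h(G_{3/4}\bmod\beta)$, which does not depend on $d_v$. Some error term in (13) is therefore necessary. Ours is too large to be informative at the small values of $k$ used in Kyber and NewHope.

## VI. Conclusion

Along every admissible sequence, the memory of the RLWE/MLWE channel raises its capacity above the bound of [1] by an amount linear in $n$. If the error width also grows, the capacity per coefficient converges to $\mathcal H(X+Z)-\mathcal H(Z)$. In that case the memory is worth at most a reduction of the product-noise variance by the factor $1-\frac1{4l}$. The exact limit for fixed $k$, and explicit versions of these results for finite $n$, remain open.

## Appendix: Proof of Lemma 6

In parts A–C we assume that the $f_\tau$ are polynomials, and that the $g_\tau$ are polynomials in $r$ with coefficients continuous in $\xi$. They satisfy all hypotheses of Lemma 6 except the Lipschitz conditions. Consider

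$$\Phi=\sum_iP(r_i^\tau,\xi_i)\qquad\text{or}\qquad\Phi=\sum_jP(\hat u_j^\tau,\hat W_j),$$

where $P$ is a polynomial of the same kind, even in the first case and $\mathrm O(2)$-invariant in the second. We show that

$$\tfrac1n\mathbb E\Phi\to\mathbb EP(G_{b_\tau},\xi)\qquad\text{or}\qquad\tfrac1n\mathbb E\Phi\to\tfrac12\mathbb EP(G_{a_\tau},S),\tag{14}$$

respectively.

Substitute (10) and $r^0=O^T\hat W$ into $\Phi$. As in [12], this writes $\Phi$ as a sum over a finite family of trees that does not depend on $n$. Each tree is evaluated as follows.

* Vertices alternate between *coefficient vertices* and *frequency vertices*. Their labels $i$ and $j$ are summed freely.
* An edge carries the vector $O_{ji}\in\mathbb R^2$.
* A coefficient vertex of degree $d$ carries a bounded factor $c(\xi_i)$ with $c(-\xi)=(-1)^dc(\xi)$.
* A frequency vertex of degree $d$ carries a polynomial tensor $T(\hat W_j)\in(\mathbb R^2)^{\otimes d}$, contracted with its edges. It satisfies $T(\Gamma y)=\Gamma^{\otimes d}T(y)$ for $\Gamma\in\mathrm O(2)$.

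### A. Changing the Orthogonal Matrix

Let the $\hat W_j$ be independent copies of $S$, let $O$ be any orthogonal matrix, and put $W=O^T\hat W$. For the Fourier matrix this gives $W^G$.

Apply the moment–cumulant formula to the vertex factors. A joint cumulant vanishes unless its vertices have the same type and label. So $\mathbb E\Phi$ is a finite sum over connected bipartite multigraphs obtained by merging vertices, again with freely summed labels.

Coefficient vertices now carry constants, and frequency vertices carry $\mathrm O(2)$-invariant tensors. By symmetry, only graphs with all degrees even contribute. An invariant tensor of order two is a multiple of the identity. Hence the relations

$$\sum_iO_{ji}\otimes O_{j'i}=\delta_{jj'}I,\qquad\sum_jO_{ji}\cdot O_{ji'}=\delta_{ii'}$$

allow us to delete any vertex of degree two and identify its neighbors. This preserves connectedness, evenness of the degrees, and invariance of the tensors.

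The process ends in one of two ways. If a single isolated vertex remains, the value is $n$ times a constant that does not depend on $O$. Otherwise there remain $v$ vertices, all of degree at least four, and $v'\ge2v$ edges. The magnitude is then at most a constant times $n^v\max|O_{ji}|^{v'}\le(\sqrt n\max|O_{ji}|)^{v'}$. Thus

$$|\mathbb E\Phi-c_\Phi n|\le C\big(1+\sqrt n\max|O_{ji}|\big)^C,\tag{15}$$

with $c_\Phi$ and $C$ independent of $O$ and $n$. The right side is bounded for the Fourier matrix. It has expectation $o(n)$ for a Haar matrix, since the entries of $\sqrt n\,O$ are then uniformly subgaussian.

### B. Evaluation for a Haar Matrix

We identify $c_\Phi$ by the conditioning method of [11]. Let $O$ be Haar distributed and independent of $\hat W$ and the $\xi_i$. In this part, convergence of vectors means convergence in probability of all their joint empirical polynomial moments.

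We claim the following two statements for every $\tau$.

* The vectors $(r^0,\dots,r^\tau,\xi)$ converge to $(R^0,\dots,R^\tau,\xi)$, where the $R$'s form a nondegenerate centered Gaussian vector independent of $\xi$.
* The vectors $(\hat u^0,\dots,\hat u^\tau,\hat W)$ converge to $(U^0,\dots,U^\tau,S)$, where the $U$'s form a centered Gaussian vector independent of $S$, with nonsingular covariance $\Sigma\otimes I_2$.

As $O$ is an isometry, the variances of $R^\tau$ and $U^\tau$ per coordinate are then $b_\tau$ and $a_\tau$.

The claim holds for $r^0$, which is uniform on a sphere of squared radius $(1+o(1))n$. Suppose that it holds up to $r^\tau$ and $\hat u^{\tau-1}$. For $\tau',\tau''\le\tau$, the variable $R^{\tau'}$ is a multiple of $R^{\tau''}$ plus an independent centered Gaussian. Hence $\mathbb E[R^{\tau'}g_{\tau''}(R^{\tau''},\xi)]=0$. Also, $g_\tau(R^\tau,\xi)$ is not a function of $(R^0,\dots,R^{\tau-1},\xi)$. So the normalized Gram matrix of $r^0,\dots,r^\tau,u^0,\dots,u^\tau$ has a nonsingular block-diagonal limit.

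Consequently,

$$u^\tau=\sum_{\tau'<\tau}(\kappa_{\tau'}+o(1))\,u^{\tau'}+\sum_{\tau'\le\tau}o(1)\,r^{\tau'}+u^\perp,$$

where the $\kappa_{\tau'}$ are constants, $u^\perp$ is orthogonal to the earlier vectors, and $\|u^\perp\|^2/n\to\kappa^2>0$.

Condition on the $\xi_i$ and on all pairs $(x,Ox)$ computed so far. Then $Ou^\perp$ is uniform on a sphere in the orthogonal complement of the earlier transforms. Represent it as the rescaled projection of a fresh standard Gaussian vector $\boldsymbol G$. This gives

$$\hat u^\tau=\sum_{\tau'<\tau}\kappa_{\tau'}\hat u^{\tau'}+\kappa\,\boldsymbol G$$

up to a combination of $\boldsymbol G$ and the earlier transforms whose coefficients tend to zero in probability. By Hölder's inequality, this remainder does not affect the limiting moments. The conditional law of large numbers proves the claim for $\hat u^\tau$.

The step to $r^{\tau+1}$ is the same with $O^T$ in place of $O$. It uses $\mathbb E[U^{\tau'}\cdot S]=0$, $\mathbb E[U^{\tau'}\cdot f_{\tau''}(U^{\tau''},S)]=0$, and the dependence of $f_\tau$ on its first argument.

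Finally, (15) applied to $P^2$ shows that $\mathbb E(\Phi/n)^2$ is bounded. So the expectations converge as well, and $c_\Phi$ is the limit stated in (14). By (15), relation (14) holds for the Fourier matrix and $W=W^G$.

### C. Changing the Coefficient Distributions

Let $O$ be the Fourier matrix. Following Lindeberg's method, replace the $4ln$ coefficients of the $A_\mu,B_\mu$ by Gaussians one at a time. Let $x$ be the coefficient being replaced. By symmetry we may assume that it is coefficient $i_0$ of some $A_\mu$.

The statistic $\Phi$ is a polynomial of bounded degree in $x$, and the first three moments of $x$ are those of a Gaussian. It therefore suffices to prove

$$\big|\mathbb E\,\partial_x^d\Phi\big|_{x=0}\big|\le Cn^{1-d/2}.\tag{16}$$

Indeed, only $d\ge4$ contributes, so all replacements together change $\mathbb E\Phi$ by $O(1)$.

Expand the tensors into monomials in the coordinates of $\hat W_j$. Each such coordinate is bilinear in the $\hat A_{\mu,j}$ and $\hat B_{\mu,j}$. It therefore attaches one *$A$-leaf* and one *$B$-leaf* to its frequency vertex, by edges carrying entries of $O$. Taking $\Gamma=-I$ shows that the number of $B$-leaves at a frequency vertex has the same parity as its degree in the tree.

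Differentiation fixes the labels of $d$ of the $A$-leaves at $i_0$. We regard each of these as a loop at its frequency vertex, carrying a diagonal matrix of norm at most $\sqrt{2/n}$.

Now apply the moment–cumulant formula to the coefficient vertices and the remaining leaves. Only vertices of the same type merge. By symmetry, every resulting vertex of these types has even degree. The cumulants are bounded functions of the label, which we also record as diagonal loops.

The tree edges and $B$-edges form a connected graph with all degrees even, so none of them is a bridge. Every merged $A$-vertex is joined to that graph by at least two edges. Hence the whole graph is connected and has no bridge.

For such a graph, with a matrix of at most $n$ rows and columns on each edge, the sum over all labels of the product of the entries has magnitude at most $n$ times the product of the operator norms [23, Theorem 9]. The two coordinate matrices of $O$ have norm at most one. This proves (16), and with it (14) for every product noise.

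### D. Lipschitz Functions

We first restate (14) as convergence in law for the polynomial recursion.

Odd test functions of $(r_i^\tau,\xi_i)$ have mean zero, by the symmetry $(W,\xi)\mapsto(-W,-\xi)$. So for uniformly random $i$, all moments of $(r_i^\tau,\xi_i)$ converge. The same holds for $(\Gamma\hat u_j^\tau,\Gamma\hat W_j)$ with uniformly random $j$ and $\Gamma\in\mathrm O(2)$. Gaussians and $S$ have exponential moments, so the limit laws are determined by their moments. Thus (14) extends to continuous functions $P$ of polynomial growth with the same symmetries.

Now let $g_\tau,f_\tau$ be as in Lemma 6. The exponential moments also imply that polynomials are dense in $L^2$ of the limit laws. Choose polynomial approximations of $g_\tau$ and $f_\tau$, average them over the symmetries, subtract their projections on the first argument, and rescale.

For every small $\varepsilon>0$, this gives polynomials $\tilde g_\tau,\tilde f_\tau$ within $\varepsilon$ of $g_\tau,f_\tau$ in $L^2$. They satisfy the hypotheses of parts A–C with the same $a_\tau,b_\tau$. Let $\tilde r^\tau,\tilde u^\tau$ be their iterates, and write $\|x\|_*^2=\limsup_n\frac1n\mathbb E\|x\|^2$.

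Apply the extension of (14) to $(g_\tau-\tilde g_\tau)^2$ and $|f_\tau-\tilde f_\tau|^2$. Since $O$ is an isometry,

$$\|u^\tau-\tilde u^\tau\|_*\le\operatorname{Lip}(g_\tau)\,\|r^\tau-\tilde r^\tau\|_*+\varepsilon,\qquad\|r^{\tau+1}-\tilde r^{\tau+1}\|_*\le\operatorname{Lip}(f_\tau)\,\|u^\tau-\tilde u^\tau\|_*+\varepsilon .$$

Thus $\|r^\tau-\tilde r^\tau\|_*=O(\varepsilon)$ for fixed $\tau$, while $(\tilde r_i^\tau,\xi_i)$ converges in law to $(G_{b_\tau},\xi)$. Letting $\varepsilon\to0$ proves Lemma 6. ∎
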